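# A distributed algorithm with optimal precision for nonconvex average aggregative games with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parise, Gentile and Lygeros showed that agents on a sparse network can reach an almost-Nash equilibrium of an average aggregative game with coupling constraints, provided the game is convex, smooth and strongly monotone. We remove these three requirements. For $N$ agents with arbitrary compact strategy sets and costs that are Lipschitz in the average, and under Slater's condition, our distributed algorithm stops at a pure and exactly feasible $O(N^{-1/2})$-Nash equilibrium. This order is optimal, even when only one agent is nonconvex. With at most $q$ strategies per agent, the optimal order is $\min\{q/N,N^{-1/2}\}$. If the interaction is monotone, polynomially many communications suffice, and if the game is also convex, every precision is reached. We apply the results to a Cournot game with fixed charges and indivisible shipments.

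## I. Introduction

In an average aggregative game, an agent feels the rest of the population only through its mean strategy. Parise, Gentile and Lygeros [1] studied such games when the mean must satisfy linear inequalities and the agents can talk only to their neighbors. Their main theorem provides an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$, assuming convex strategy sets, smooth costs and a strongly monotone game operator.

Convexity excludes on/off loads, start-up costs and indivisible goods. Without it, exact equilibria may not exist. We ask which precision can still be guaranteed, and whether the agents can reach it by local communications.

### Main contributions

Theorem 1 extends the guarantee of [1] to games with no convexity, differentiability or monotonicity. It holds for every $\varepsilon$ above an explicit threshold, which is $O(N^{-1/2})$ in general and zero for convex monotone games. Theorem 2 lowers the threshold for finite strategy sets. Theorem 3 shows that both thresholds have the right order.

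| Strategy sets | Without coupling constraints [7] | With coupling constraints (this paper) |
|---|---|---|
| At most $q$ points | $O(1/N)$ | $\Theta(\min\{q/N,\,N^{-1/2}\})$ |
| Arbitrary compact | $O(1/N)$ | $\Theta(N^{-1/2})$ |

The algorithm solves a convexified problem, rounds the solution, and then lets the agents make unilateral improvements. The game need not have a potential, so these improvements could cycle. The key step is to show that, from the rounded point, they stop before the average has moved far enough for cycling to begin.

### Comparison with the literature

*Convex games.* Later work strengthened [1] to exact convergence on time-varying networks [2], with fixed steps [3], with proximal updates [4], at a linear rate [5], and with nonlinear coupling constraints [6]. These results all keep convexity. They remain preferable for the games they cover, and we claim no gain in speed there.

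*Nonconvex games without coupling constraints.* The closest result is due to Liu, Oudjane and Wan [7]. They prove that pure $O(1/N)$-Nash equilibria exist for Lipschitz costs, and compute them for congestion games with a coordinator. Theorem 3 shows that this rate fails under coupling constraints.

*Nonconvex games with coupling constraints.* Best-response methods are available for potential games [8]. The distributed algorithms of [9] find mixed equilibria, which meet the constraints only in expectation. Pure equilibria are characterized by convexification in [10], and sought by centralized branch-and-cut in [11], [12]. For games without a potential or similar structure, we know of no earlier guarantee of a pure, exactly feasible equilibrium whose error vanishes with $N$, even as an existence statement.

*Borrowed tools.* Shapley–Folkman rounding [13] was combined with constraint tightening for optimization problems in [14], [15]. Our halving procedure adapts recombination [16]. We also use piecewise linear fixed-point approximation [17], search over a discretized aggregate [18], the extragradient method [19] and finite-time consensus [20]. The idea that a few dissatisfied agents can switch without disturbing the others appears, without coupling constraints, in [21].

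*Organization:* Section II states the problem and the results. Section III develops relaxed equilibria, and Section IV proves Theorem 1. Section V gives the application and Section VI concludes. Appendices A and B prove Theorems 2 and 3.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbf 1$ is the all-ones vector, and $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$. Vector inequalities hold entrywise. The oscillation of a function is its supremum minus its infimum.

## II. Problem formulation and main results

### A. Nonconvex average aggregative games

There are $N\ge2$ agents. Agent $i$ picks $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays $J^i(x^i,\sigma(x))$, where $\sigma(x):=\frac1N\sum_j x^j$. We write $\mathcal X:=\prod_i\mathcal X^i$, $\bar{\mathcal X}^i:=\operatorname{conv}\mathcal X^i$ and $\bar{\mathcal X}:=\prod_i\bar{\mathcal X}^i$. The feasible set is
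$$\mathcal Q:=\{x\in\mathcal X\mid A\sigma(x)\le b\},$$
where the rows of $A\in\mathbb R^{m\times n}$ are scaled to have norm at most one.

**Standing assumption.** There are constants $D,L,M>0$ with the following properties. The sets $\mathcal X^i$ are nonempty and compact, and lie in a compact convex set $\mathcal S$ of diameter at most $D$. Each $J^i:\mathcal X^i\times\mathcal S\to\mathbb R$ is lower semicontinuous in its first argument, $L$-Lipschitz in its second, and has oscillation at most $M$. □

For $y\in\mathcal X^i$ and $x\in\bar{\mathcal X}$, the cost of deviating to $y$ is
$$J^i(y\,|\,x):=J^i\big(y,\ \sigma(x)+(y-x^i)/N\big).$$

**Definition 1 (Nash equilibrium).** An *$\varepsilon$-move* at $x\in\mathcal Q$ replaces one strategy $x^i$ by some $y\in\mathcal X^i$ such that the new profile is in $\mathcal Q$ and $J^i(y|x)<J^i(x^i|x)-\varepsilon$. A profile in $\mathcal Q$ that admits no $\varepsilon$-move is an *$\varepsilon$-Nash equilibrium*. □

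This is the notion used in [1].

### B. Communication model

In one communication, agent $i$ replaces its vector by the combination of its neighbors' vectors with weights $T_{ij}\ge0$. We keep the network hypothesis of [1].

**Assumption 1 (Network).** $T$ is doubly stochastic, and some power of $T$ has only positive entries. □

**Proposition 1 (Finite-time consensus [20]).** Under Assumption 1, there are $\nu\le N-1$ and $a_0,\dots,a_\nu$, depending only on $T$, such that $\sum_{l=0}^{\nu}a_lT^l=\frac1N\mathbf 1\mathbf 1^\top$. □

Indeed, the eigenvalue $1$ is simple, so the minimal polynomial of $T$ is $(t-1)\chi(t)$ with $\chi(1)\ne0$. Then $\chi(T)/\chi(1)=\frac1N\mathbf 1\mathbf 1^\top$.

Thus $\nu$ communications give every agent the exact mean of $N$ local vectors. We call this *one average* and count complexity in averages, each of dimension at most $n$.

Each agent knows its index, $N$, $A$, $b$, $\mathcal S$, the coefficients $a_l$ and the constants in our assumptions. Only agent $i$ knows $J^i$ and $\mathcal X^i$. We assume exact real arithmetic, and that each agent can solve its own local optimization problems.

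### C. Main results

**Assumption 2 (Slater's condition).** There are $\hat x\in\bar{\mathcal X}$ and $\gamma>0$ with $A\sigma(\hat x)\le b-\gamma\mathbf 1$. □

The next assumption is optional. It allows a faster first phase.

**Assumption 3 (Monotone interaction).** The costs split as $J^i(y,s)=f^i(y)+g^i(y,s)$. Here $f^i$ is bounded and lower semicontinuous on $\mathcal X^i$, and $g^i$ is continuously differentiable on $\bar{\mathcal X}^i\times\mathcal S$. The operator $F$ with blocks $F^i(x):=\nabla_{x^i}[g^i(x^i,\sigma(x))]$ is monotone and $L_F$-Lipschitz on $\bar{\mathcal X}$. □

Two constants accompany Assumption 3.

- $\kappa\le L_F$ is a common Lipschitz constant of the maps $x^i\mapsto F^i(x)$, with the other strategies held fixed.
- $\Delta\le D$ measures nonconvexity. For all $i$ and $\pi\in\mathbb R^n$, every convex combination of minimizers of $f^i(y)+\pi^\top y$ over $\mathcal X^i$ must lie in the convex hull of a set of minimizers of diameter at most $\Delta$.

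The value $\Delta=D$ is always valid. The value $\Delta=0$ is valid when all $\mathcal X^i$ and $f^i$ are convex.

> **Algorithm 1**
>
> **Phase I (relaxation).** Compute a relaxed equilibrium (Definition 2), using the grid routine of Lemma 2 or the extragradient routine of Lemma 3.
>
> **Phase II (rounding).** Round it to a profile $x\in\mathcal X$, using Lemma 4.
>
> **Phase III (repair).** Compute $\sigma(x)$. If no agent has an $\varepsilon$-move, stop. Otherwise, the agent of lowest index who has one makes it, and this step is repeated.

**Theorem 1.** Let Assumptions 1 and 2 hold, and consider either of the following cases.

1. *General costs.* Set $(\Delta,\kappa):=(D,0)$ and use the grid routine.
2. *Monotone interaction.* Let Assumption 3 hold with constants $(\Delta,\kappa)$ and use the extragradient routine.

Suppose that $N\ge8\sqrt n\,\Delta/\gamma$. Then, for every
$$\varepsilon>\varepsilon_0:=\sqrt{LD\left(32\sqrt n\,\Big(L+\frac M\gamma\Big)\frac{\Delta}{N}+6\kappa\Delta^2\right)},\tag{1}$$
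Algorithm 1 stops at an $\varepsilon$-Nash equilibrium. With
$$\delta:=\min\Big\{\frac\gamma8,\ \frac{\varepsilon^2-\varepsilon_0^2}{4LD(3+4M/\gamma)}\Big\},\qquad p:=\lceil\log_2(nN)\rceil,\tag{2}$$
Phase I uses $O(\delta^{-(n+m)})$ averages in case 1 and $O(\delta^{-2})$ in case 2, with constants independent of $N$. Phases II and III together use at most $8np+(p+2)\big(1+\frac{\varepsilon N}{2LD}\big)$ averages. □

**Remark 1.** For the games of [1], take $f^i=0$ and $\Delta=0$ in case 2. Then $\varepsilon_0=0$ and $N$ is unrestricted. This gives the guarantee of [1, Theorem 1] in finite time, with strong monotonicity weakened to monotonicity.

The constraint qualifications differ slightly. Assumption 2 of [1] is equivalent to solvability of $As<b$ in $\mathbb R^n$, which by itself allows $\mathcal Q=\emptyset$. It implies our Assumption 2 whenever some feasible profile is interior to $\mathcal X$. We do not treat the remaining degenerate case. □

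**Theorem 2.** Let Assumptions 1 and 2 hold, let $N\ge8\sqrt nD/\gamma$, and let every $\mathcal X^i$ have at most $q$ points. For every
$$\varepsilon\ge\frac{16\sqrt n\,LD\,(1+2qD/\gamma)}{N},$$
Algorithm 1 stops at an $\varepsilon$-Nash equilibrium if the grid routine is applied to the rank costs defined in Appendix A. □

**Theorem 3.** Let $K\ge6$ and $N\ge7K^2$ be integers. There is a game that satisfies Assumptions 2 and 3 with
$$n=7,\quad m=9,\quad D=14,\quad L=2,\quad M=100,\quad\gamma=\tfrac14,\quad\kappa=0,$$
and has no $\varepsilon$-Nash equilibrium for $\varepsilon<K/(4N)$. It can be chosen in either of two forms.

- (a) One agent has four strategies. All the others have convex sets and costs that are linear in their own strategy.
- (b) Every agent has at most $28K+4$ strategies, the costs are quadratic, and the operator $[\nabla_{x^i}J^i(x^i,\sigma(x))]_{i=1}^N$ is strongly monotone with constant one. □

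For $N\ge252$, the choice $K=\lfloor\sqrt{N/7}\rfloor$ excludes $\varepsilon=1/(13\sqrt N)$. So the order of (1) in $N$ is optimal for any algorithm, distributed or not. Taking smaller $K$ in form (b) shows that Theorems 1 and 2 together are optimal in both $q$ and $N$.

## III. Auxiliary results

Fix $\delta\in(0,\gamma/8]$ and set
$$r:=\frac{2\sqrt n\,\Delta}{N}\le\frac\gamma4,\qquad\beta:=\frac{\kappa\Delta^2}2,\qquad\Lambda:=\frac{3(M+\beta+\delta)}\gamma .$$
The number $r$ will bound the rounding error, and the constraints are tightened by this amount. By *frozen costs* we mean functions $c^i:\mathcal X^i\to\mathbb R$ of oscillation at most $M$.

**Definition 2 (Relaxed equilibrium).** A relaxed equilibrium for frozen costs $(c^i)$ consists of $\bar x\in\bar{\mathcal X}$, a price $\lambda\in[0,\Lambda]^m$, and finite sets $Y^i\subseteq\mathcal X^i$ of diameter at most $\Delta$ with $\bar x^i\in\operatorname{conv}Y^i$, such that the following hold.

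- **(R1)** The slack $u:=b-A\sigma(\bar x)$ satisfies $u_j\ge r$ if $\lambda_j<\Lambda$, and $u_j\le r+2\delta$ if $\lambda_j>0$.
- **(R2)** There are $e_i\ge0$ with $\frac1N\sum_ie_i\le\beta+\delta$ such that
$$c^i(y)+\lambda^\top Ay\le c^i(y')+\lambda^\top Ay'+e_i\qquad\text{for all } y\in Y^i,\ y'\in\mathcal X^i .$$

A *rounding* of it is a profile $x\in\prod_iY^i$ with $\|\sigma(x)-\sigma(\bar x)\|\le r$. □

**Lemma 1.** Under Assumption 2, every rounding $x$ of a relaxed equilibrium belongs to $\mathcal Q$. Moreover, for all $y\in\mathcal Q$,
$$\frac1N\sum_i\big[c^i(x^i)-c^i(y^i)\big]\le3(\beta+\delta)+\frac{4M(r+\delta)}\gamma.\tag{3}$$

*Proof.* By (R2), $\lambda^\top A(y-y')\le M+e_i$ for $y\in Y^i$ and $y'\in\mathcal X^i$. Taking convex combinations and averaging over $i$ gives
$$\lambda^\top A\big(\sigma(\bar x)-\sigma(\hat x)\big)\le M+\beta+\delta .$$
By Assumption 2 and (R1), the left side is at least
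$$\gamma\|\lambda\|_1-\lambda^\top u\ge(\gamma-r-2\delta)\|\lambda\|_1\ge\tfrac\gamma2\|\lambda\|_1 .$$
Hence $\|\lambda\|_1\le2(M+\beta+\delta)/\gamma<\Lambda$, and (R1) gives $u\ge r\mathbf 1$.

Rounding changes each entry of the slack by at most $r$. Therefore $x\in\mathcal Q$ and $\lambda^\top(b-A\sigma(x))\le2(r+\delta)\|\lambda\|_1$. By (R2) and $A\sigma(y)\le b$, the left side of (3) is at most
$$\beta+\delta+\lambda^\top(b-A\sigma(x))\le\beta+\delta+\frac{4(r+\delta)}\gamma(M+\beta+\delta).$$
Since $4(r+\delta)/\gamma\le2$, this proves (3). ∎

## IV. Proof of Theorem 1

We analyze the three phases in order and combine them in Section IV-D.

### A. Computing a relaxed equilibrium

**Lemma 2 (Grid routine).** Let $(\Delta,\kappa)=(D,0)$ and $h:=\delta/(2\sqrt nL+mD)$. With at most $(2+D/h)^n(2+\Lambda/h)^m$ averages, the agents can compute a relaxed equilibrium for the frozen costs $c^i=J^i(\cdot,\sigma(\bar x))$.

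*Proof.* Let $\mathcal C\supseteq\mathcal S$ be a cube of side $D$, and let $Z:=\mathcal C\times[0,\Lambda]^m$. Take a regular grid on $Z$ with spacing at most $h$, and triangulate it without adding vertices. At each vertex $z=(s,\lambda)$, agent $i$ selects
$$y^i(z)\in\operatorname*{argmin}_{y\in\mathcal X^i}\ \big\{J^i(y,\Pi_{\mathcal S}[s])+\lambda^\top Ay\big\},$$
and the agents compute $\sigma(y(z))$. Extend each $y^i(\cdot)$ affinely over every simplex. All agents then know the map
$$z=(s,\lambda)\mapsto\Big(\sigma(y(z)),\ \Pi_{[0,\Lambda]^m}\big[\lambda+A\sigma(y(z))-b+r\mathbf 1\big]\Big).$$

This is a continuous map of $Z$ into itself, so it has a fixed point by Brouwer's theorem. It is piecewise affine, so each agent can find the lexicographically smallest fixed point $\bar z=(\bar s,\bar\lambda)$ by solving finitely many linear programs.

Set $\bar x:=y(\bar z)$ and use the price $\bar\lambda$. Let $Y^i$ consist of the values of $y^i$ at the vertices of a simplex containing $\bar z$. The fixed-point equations give $\bar s=\sigma(\bar x)\in\mathcal S$ and (R1). Each such vertex $(s',\lambda')$ satisfies $\|\Pi_{\mathcal S}[s']-\bar s\|\le\sqrt nh$ and $\|\lambda'-\bar\lambda\|_1\le mh$. Hence (R2) holds with $e_i=(2\sqrt nL+mD)h=\delta$. ∎

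**Lemma 3 (Extragradient routine).** Let Assumption 3 hold, and set $L_H:=L_F+\|A\|$ and $\delta':=\delta/\max\{1,D\}$. With at most $3+36L_H^2(D^2+m\Lambda^2)/\delta'^2$ averages, the agents can compute a relaxed equilibrium for the frozen costs $c^i=J^i(\cdot\,|\,\bar x)$.

*Proof.* *Setup.* The set $E^i:=\{(y,a)\mid y\in\mathcal X^i,\ f^i(y)\le a\le\sup f^i\}$ is compact. Therefore the convex envelope
$$\check f^i(y):=\min\{a\mid(y,a)\in\operatorname{conv}E^i\}$$
is convex and lower semicontinuous, with domain $\bar{\mathcal X}^i$. Its value at any point is a convex combination of values of $f^i$ at points that average to it. Since $\check f^i\le f^i$, every minimizer of $\check f^i(y)+\pi^\top y$ is a convex combination of minimizers of $f^i(y)+\pi^\top y$.

For pairs $z=(x,\lambda)$, use the inner product $\langle z,z'\rangle:=\frac1Nx^\top x'+\lambda^\top\lambda'$, with norm $|\cdot|$. Let $\varphi(z):=\frac1N\sum_i\check f^i(x^i)$ on $Z:=\bar{\mathcal X}\times[0,\Lambda]^m$, and $\varphi:=+\infty$ elsewhere. Define
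$$H(z):=\Big(\big[F^i(x)+A^\top\lambda\big]_{i=1}^N,\ \ b-(r+\delta)\mathbf 1-A\sigma(x)\Big).$$
In this inner product, $H$ is monotone and $L_H$-Lipschitz.

With $\tau:=1/(2L_H)$ and any $z_0\in Z$, iterate
$$w_k=\operatorname{prox}_{\tau\varphi}(z_k-\tau H(z_k)),\qquad z_{k+1}=\operatorname{prox}_{\tau\varphi}(z_k-\tau H(w_k)).$$
Stop as soon as the residual
$$v_k:=(z_k-w_k)/\tau+H(w_k)-H(z_k)\ \in\ H(w_k)+\partial\varphi(w_k)$$
satisfies $|v_k|\le\delta'$. The proximal map splits over the agents, who hold identical copies of $\lambda$. An iteration needs three averages: two for $H$ and one for $|v_k|$.

*Termination.* Brouwer's theorem, applied to $z\mapsto\operatorname{prox}_{\tau\varphi}(z-\tau H(z))$, gives $z^*\in Z$ with $-H(z^*)\in\partial\varphi(z^*)$. Write $z,w,z^+$ for $z_k,w_k,z_{k+1}$. The two proximal steps and monotonicity give
$$\begin{aligned}
\langle z-\tau H(z)-w,\ z^+-w\rangle&\le\tau(\varphi(z^+)-\varphi(w)),\\
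\langle z-\tau H(w)-z^+,\ z^*-z^+\rangle&\le\tau(\varphi(z^*)-\varphi(z^+)),\\
\tau(\varphi(z^*)-\varphi(w))&\le\tau\langle H(w),w-z^*\rangle .
\end{aligned}$$
Adding them yields
$$\langle z-w,z^+-w\rangle+\langle z-z^+,z^*-z^+\rangle\le\tau\langle H(z)-H(w),z^+-w\rangle\le\tfrac18|z-w|^2+\tfrac12|z^+-w|^2 .$$
Expanding the inner products, we get $|z^+-z^*|^2\le|z-z^*|^2-\frac34|z-w|^2$. Since $|v_k|\le3L_H|z_k-w_k|$, it follows that
$$\sum_k|v_k|^2\le12L_H^2(D^2+m\Lambda^2).$$
This gives the stated number of averages.

*Output.* Let $(\bar x,\lambda)$ be the final $w_k$. The price block of $v_k$ lies in $u-(r+\delta)\mathbf 1$ plus the normal cone of $[0,\Lambda]^m$ at $\lambda$. Its norm is at most $\delta$, so (R1) holds.

Let $v^i$ be the block of $v_k$ that belongs to agent $i$, and put $\pi^i:=F^i(\bar x)+A^\top\lambda-v^i$. Then $\bar x^i$ minimizes $\check f^i(y)+\pi^{i\top}y$. By the definition of $\Delta$, we have $\bar x^i\in\operatorname{conv}Y^i$ for a finite set $Y^i$ of minimizers of $f^i(y)+\pi^{i\top}y$ whose diameter is at most $\Delta$.

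The function $G^i(y):=g^i(y,\sigma(\bar x)+(y-\bar x^i)/N)$ has a monotone, $\kappa$-Lipschitz gradient on $\bar{\mathcal X}^i$. Hence, for $y\in Y^i$ and $y'\in\mathcal X^i$,
$$G^i(y)-G^i(y')\le F^i(\bar x)^\top(y-y')+\beta .$$
Adding $f^i(y)-f^i(y')\le-\pi^{i\top}(y-y')$ proves the inequality in (R2) with $e_i=\beta+D\|v^i\|$. Finally, $\frac1N\sum_iD\|v^i\|\le D|v_k|\le\delta$. ∎

### B. Distributed rounding

**Lemma 4.** The agents can compute a rounding of any relaxed equilibrium with at most $8np$ averages.

*Proof.* By Carathéodory's theorem, $\bar x^i$ is a convex combination of $n+1$ points of $Y^i$. Agent $i$ rounds $n$ of the weights down to multiples of $2^{-p}$ and adds the remainder to the last weight. This gives a list $y^i_1,\dots,y^i_{2^p}\in Y^i$ whose mean is within $n\Delta2^{-p}\le\Delta/N$ of $\bar x^i$.

For a set $B$ of agents and a set $I$ of list positions, one average computes
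$$v(B,I):=\frac1{N|I|}\sum_{i\in B}\sum_{t\in I}y^i_t .$$
Let $s^*$ be this value for all agents and all positions, so that $\|s^*-\sigma(\bar x)\|\le\Delta/N$.

The agents maintain a common partition of the population into blocks $B$, together with weights $\theta(B,I)\ge0$ such that
$$\sum_I\theta(B,I)=1\ \text{ for every }B,\qquad\sum_{B,I}\theta(B,I)\,v(B,I)=s^*.\tag{4}$$
They start with one block and one weight. Call a block *undecided* if it has more than one positive weight.

System (4) has $n$ equations plus one for each block. If more weights than that are positive, the homogeneous system has a nonzero solution supported on them, and we can move along it until a weight vanishes. Repeating this by a fixed rule is a *reduction*, and it needs no communication. After a reduction, at most $n$ blocks are undecided, and they carry at most $2n$ positive weights in total.

The procedure has two stages.

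1. Repeat $p$ times: split every $I$ of positive weight into equal halves, give each half one half of the weight, and reduce.
2. Repeat $p$ times: split every undecided block with more than one agent into two nearly equal halves, give both the weights of the old block, and reduce.

Each split preserves (4), and each repetition needs at most $4n$ new values of $v$. After stage 1, every $I$ in use is a single position. A decided block stays decided, so after stage 2 every undecided block is a single agent.

Agents in a decided block play the list entry selected by its weight. The undecided agents, at most $n$ of them, are processed in order. Let $\mu^i$ be the $\theta$-mean of the remaining candidates of agent $i$, and let $e$ be the sum of $x^j-\mu^j$ over the undecided agents already processed. The $\theta$-mean of $\|e+y-\mu^i\|^2$ over the candidates $y$ is at most $\|e\|^2+\Delta^2$. Agent $i$ plays a candidate that minimizes this norm. Everyone can reproduce this choice, because the candidates are the known vectors $Nv(\{i\},\{t\})$.

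At the end $\|e\|\le\sqrt n\Delta$. Hence $\|\sigma(x)-\sigma(\bar x)\|\le(\sqrt n+1)\Delta/N\le r$. ∎

### C. Termination of the repair phase

For $x\in\mathcal Q$, define the Nikaidô–Isoda gap [22]
$$\Gamma(x):=\sup_{y\in\mathcal Q}\sum_i\big[J^i(x^i|x)-J^i(y^i|x)\big].$$
The next result needs only the standing assumption, and holds for any order of moves.

**Theorem 4.** Let $x_0\in\mathcal Q$ satisfy $\Gamma(x_0)\le G$, where $0<G\le N\varepsilon^2/(4LD)$. Then every sequence of $\varepsilon$-moves from $x_0$ has length less than $2G/\varepsilon$.

*Proof.* Suppose that $K:=\lceil2G/\varepsilon\rceil$ moves are made, producing $x_1,\dots,x_K\in\mathcal Q$. Let $\Phi(y):=\sum_iJ^i(y^i|x_0)$.

Each move changes one strategy by at most $D$. Thus, for every $i$ and $y\in\mathcal X^i$,
$$|J^i(y|x_k)-J^i(y|x_0)|\le LDk/N .$$
The move from $x_k$ to $x_{k+1}$ therefore lowers $\Phi$ by more than $\varepsilon-2LDk/N$. Summing over $k$, and using $K-1<2G/\varepsilon\le N\varepsilon/(2LD)$, we obtain
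$$G\ge\Phi(x_0)-\Phi(x_K)>K\Big(\varepsilon-\frac{LD(K-1)}N\Big)\ge\frac{K\varepsilon}2\ge G .$$
This is a contradiction. ∎

### D. Combining the phases

Take $\delta$ as in (2). Lemmas 2–4 produce a rounding $x$ of a relaxed equilibrium, and $x\in\mathcal Q$ by Lemma 1. For the frozen costs of either routine,
$$|c^i(y)-J^i(y|x)|\le L(r+\Delta/N)\le2Lr\qquad\text{for all } y\in\mathcal X^i .$$
Together with (3), this gives
$$\frac{\Gamma(x)}N\le4\Big(L+\frac M\gamma\Big)r+3\beta+\Big(3+\frac{4M}\gamma\Big)\delta=\frac{\varepsilon_0^2}{4LD}+\Big(3+\frac{4M}\gamma\Big)\delta\le\frac{\varepsilon^2}{4LD}.$$

By Theorem 4, Phase III stops after fewer than $\varepsilon N/(2LD)$ moves. Its final profile is an $\varepsilon$-Nash equilibrium by definition.

Each pass of Phase III uses one average for $\sigma(x)$ and one to learn whether anybody can move. At most $p$ more locate the lowest such index by bisection. This proves Theorem 1. ∎

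### E. Relation with the literature on games without coupling constraints

Without coupling constraints, rounding changes each cost by $O(1/N)$ and leaves the available deviations unchanged. This gives the rate in [7], and no repair is needed.

With coupling constraints, a slack of order $1/N$ in the average is a slack of order one in the total. A single agent can use it to gain a constant amount, and that move may enable others. When $\Gamma=O(1)$, the proof of Theorem 4 allows $O(1/\varepsilon)$ moves, which shift the average by $O(1/(\varepsilon N))$. Requiring this shift to be $O(\varepsilon)$ gives the threshold $N^{-1/2}$.

## V. Application: Cournot game with fixed charges

Consider the multi-market Cournot model of [1, Section V], with $n$ markets. Firm $i$ chooses a production and shipping plan $\xi^i$ and sells $x^i=H^i\xi^i$. Prices are $d-P\sigma(x)$ with $P\succeq0$, and the capacities are $\sigma(x)\le b$ with $b>0$.

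We now let $\xi^i$ range over any compact set $\Xi^i\ni0$, with any bounded lower semicontinuous cost $\phi^i$. This allows whole truckloads, minimum production levels, fixed charges and economies of scale. Define
$$\mathcal X^i:=H^i\Xi^i,\qquad f^i(y):=\min\{\phi^i(\xi)\mid\xi\in\Xi^i,\ H^i\xi=y\},\qquad g^i(y,s):=(Ps-d)^\top y .$$
The function $f^i$ is lower semicontinuous by compactness. An $\varepsilon$-Nash equilibrium in sales becomes one in plans when each firm uses a cheapest plan for its sales.

Assumption 2 holds with $\hat x=0$ and $\gamma=\min_jb_j$. The blocks of $F$ are $F^i(x)=P\sigma(x)-d+P^\top x^i/N$, so
$$z^\top(F(x+z)-F(x))=N\sigma(z)^\top P\sigma(z)+\frac1N\sum_iz^{i\top}Pz^i\ge0 .$$
Thus Assumption 3 holds with $L_F=2\|P\|$, $\kappa=2\|P\|/N$ and $\Delta=D$.

Suppose the firms' data are bounded uniformly in $N$. For large $N$, Theorem 1 with $\varepsilon=2\varepsilon_0$ then gives an $O(N^{-1/2})$-Nash equilibrium after $O(N^2)$ averages. All capacity and integrality constraints hold exactly. The matrix $P$ need not be symmetric, so the game need not have a potential.

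## VI. Conclusions and future work

Almost-Nash equilibria under coupling constraints can be reached by local communications without convexity. The worst-case precision is $\Theta(N^{-1/2})$ for compact strategy sets, and $\Theta(\min\{q/N,N^{-1/2}\})$ for sets of at most $q$ points.

### A. Immediate generalizations

*1) Other networks.* The network enters only through exact averages. On any strongly connected digraph, the agents can add partial sums along a shortest-path tree and then broadcast the result. The number of communications is at most twice the diameter.

*2) Nonlinear aggregates and constraints.* Suppose agent $i$ picks $\xi^i$ in a compact set and contributes a continuous function $\psi^i(\xi^i)$ to the average. Minimizing the cost over $\{\xi\mid\psi^i(\xi)=y\}$, as in Section V, preserves the standing assumption. Case 1 of Theorem 1 therefore covers constraints $\sum_i\psi^i(\xi^i)\le0$ with nonconvex $\psi^i$.

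### B. Future directions

The grid routine is exponential in $n+m$, and we do not claim that our communication counts, or the dependence of (1) on $n$, are optimal. Phase III uses exact averages to decide whether a move is feasible, so noisy links would require a different treatment.

## Appendix

### A. Proof of Theorem 2

We replace costs by smoothed ranks, so that every move lowers the frozen potential by at least one. Define the *rank costs*
$$\rho^i(y,s):=\sum_{y'\in\mathcal X^i}\Pi_{[0,1]}\Big[\tfrac2\varepsilon\big(J^i(y,s)-J^i(y',s)\big)\Big].$$
They satisfy the standing assumption with $q$ in place of $M$ and $4qL/\varepsilon$ in place of $L$. Moreover,
$$J^i(y',s)\le J^i(y,s)-\varepsilon/2\quad\Longrightarrow\quad\rho^i(y',s)\le\rho^i(y,s)-1.\tag{5}$$
Indeed, no summand increases when $y$ is replaced by $y'$, and the summand indexed by $y'$ falls from one to zero.

Run the grid routine and Phase II for the costs $\rho^i$, with $\delta:=\min\{\gamma/8,\ 1/(N(3+4q/\gamma))\}$. Let $\bar s:=\sigma(\bar x)$, let $x_0$ be the rounding, and set $\Phi(y):=\sum_i\rho^i(y^i,\bar s)$. Lemma 1 gives $x_0\in\mathcal Q$ and
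$$\Phi(x_0)-\min_{\mathcal Q}\Phi\le G:=1+8\sqrt n\,qD/\gamma .$$

Now run Phase III with the true costs. After $k\le G$ moves, for all $i$ and $y\in\mathcal X^i$,
$$|J^i(y|x_k)-J^i(y,\bar s)|\le L\Big(r+\frac{(k+1)D}N\Big)\le\frac{LD(2\sqrt n+G+1)}N\le\frac\varepsilon4 .$$
So the next $\varepsilon$-move lowers the mover's $J^i(\cdot,\bar s)$ by more than $\varepsilon/2$. By (5), it lowers $\Phi$ by at least one. A sequence of $\lfloor G\rfloor+1$ moves would lower $\Phi$ by more than $G$, which is impossible. Hence Phase III stops. ∎

### B. Proof of Theorem 3

The notation of this appendix is local. The costs drive a planar aggregate around the origin, while the constraints confine it to a ring of four overlapping rectangles. Agent $N$ selects the rectangle in use.

*Strategies.* Write strategies as $(a,h,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^4$. Let $R(a_1,a_2):=(-a_2,a_1)$ be the rotation by a right angle, and set
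$$P_0:=[K,3K]\times[-4K,2K],\qquad P_t:=R^tP_0\quad(t=0,1,2,3).$$
In particular, $P_1=[-2K,4K]\times[K,3K]$. Let $w_t$ list the endpoints of the two intervals that form $P_t/K$, so that $w_0=(1,3,-4,2)$.

Agent $N$ has the four strategies $(R^te_1,0,w_t)$, where $e_1=(1,0)$. They all have the same norm. Each agent $i<N$ has $\mathcal X^i=\mathcal A\times\mathcal H\times\{0\}$, where:

- in form (a), $\mathcal A=[-1,1]^2$, $\mathcal H=[-1,6]$, and we set $\alpha=0$;
- in form (b), $\mathcal A=\{-1,1\}^2$, $\mathcal H=[-1,6]\cap\frac1K\mathbb Z$, and we set $\alpha=1$.

*Costs.* With $s=(s_a,s_h,s_w)$, every agent has the cost
$$J\big((a,h,w),s\big):=\tfrac\alpha2\|(a,h,w)\|^2-7h-a^\top Rs_a .$$
Take $\mathcal S$ to be the ball of radius $7$ about the origin. The standing assumption then holds with $D=14$, $L=2$ and $M=100$.

Let $k:=\sum_ia^i$. Since $R$ is skew-symmetric, the last term of agent $i$'s cost equals $-a^{i\top}R(k-a^i)/N$. Its gradient $-R(k-a^i)/N$ does not depend on $a^i$, and these gradients together form a skew-symmetric linear operator. Taking the last term as $g^i$ gives Assumption 3 with $\kappa=0$. The same computation gives linearity in form (a) and strong monotonicity in form (b).

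*Constraints.* We impose
$$s_h+\sum_{j=1}^2\max\Big\{0,\ s_{w,2j-1}-\frac{s_{a,j}}K,\ \frac{s_{a,j}}K-s_{w,2j}\Big\}\le0\qquad\text{at }s=\sigma(x).$$
These are nine linear inequalities. Their rows have norm below two, and we divide them by two.

Suppose agent $N$ plays strategy $t$, and let $d_j$ be the distance from $k_j$ to the $j$th interval of $P_t$. The constraint then reads
$$\sum_ih^i+\frac{d_1+d_2}K\le0.\tag{6}$$
Choosing $(a^i,h^i)=(0,-1)$ for $i<N$ and $t=0$ makes the left side of (6) at most $2-N$. This point lies in $\bar{\mathcal X}$, so Assumption 2 holds with $\gamma=1/4$.

*Available moves.* Suppose that $x$ is an $\varepsilon$-Nash equilibrium with $\varepsilon<K/(4N)$. Rotating every $a^i$ by $R$ and advancing $t$ modulo four is a symmetry of the game. We may therefore assume $t=0$.

Let $j\in\{1,2\}$ and $\zeta\in\{-1,1\}$ satisfy $\zeta k_j\le2K$. We claim that some agent $i<N$ has $\zeta a^i_j\le\frac12$ and $h^i\le5$.

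Put $N':=N-1$. Since $\sum_{i<N}\zeta a^i_j\le2K+1$, at most $\frac23(N'+2K+1)$ of these agents violate the first condition. Since $\sum_ih^i\le0$ and $h^i\ge-1$, at most $N'/6$ violate the second. The two counts add up to less than $N'$, because $N'>8K+4$. This proves the claim.

Such an agent can *push*, that is, reset $a^i_j$ to $\zeta$. A push changes $k_j$ by $\zeta\theta$, where $\theta\in[\frac12,2]$, and $\theta=2$ in form (b). It lowers the agent's cost by at least
$$\theta\,\big(\zeta[Rk]_j-1\big)/N,\qquad\text{where } Rk=(-k_2,k_1).\tag{7}$$
Every push used below satisfies $\zeta k_j\le2K$.

*Step 1: $|k_1|\le5K$ or $|k_2|\le5K$.* Suppose both exceed $5K$. If $k_1k_2>0$, push $k_1$ toward zero. Otherwise, push $k_2$ toward zero. The push lowers the corresponding $d_j$, so it preserves (6). By (7), it gains at least $(5K-1)/(2N)>\varepsilon$, a contradiction.

*Step 2: $d_1<2$ and $d_2<2$.* Let $\{j,j'\}=\{1,2\}$ with $|k_{j'}|\le5K$, and suppose $d_j\ge2$. An agent pushes $k_j$ toward its interval, which lowers $d_j$ by $\theta$. The same agent also raises $h^i$ by $\theta/K$. The new value is in $\mathcal H$, and the left side of (6) is unchanged.

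Since $7-\alpha h\ge1$ on $[-1,6]$ and $N\ge7K^2$, the total gain is at least
$$\theta\Big(\frac1K-\frac{5K+1}N\Big)\ge\frac K{2N}>\varepsilon .$$
So $d_j<2$, and hence $|k_j|\le4K+2\le5K$. Exchanging $j$ and $j'$ gives $d_{j'}<2$. In particular,
$$K-2<k_1<3K+2,\qquad k_2<2K+2 .$$

*Step 3: $k_2>2K-2$.* Otherwise, pushing $k_2$ upward does not increase $d_2$ and is feasible. By (7), it gains at least $(K-3)/(2N)\ge K/(4N)>\varepsilon$.

*Step 4: agent $N$ has an $\varepsilon$-move.* Let agent $N$ switch from $t=0$ to $t=1$. Then $k$ becomes $(k_1-1,k_2+1)$, which lies in $P_1$ by Steps 2 and 3. Both distances vanish, so (6) still holds. The gain is
$$\frac{(Re_1-e_1)^\top R(k-e_1)}N=\frac{k_1+k_2-1}N>\frac{3K-5}N>\varepsilon .$$
This contradiction proves the theorem. ∎

Form (b) requires $q\ge172$. For $2\le q<172$, the order $1/N$ is forced by matching pennies. Give two agents the set $\{-1,1\}$ and the costs $x^1\sigma(x)$ and $-x^2\sigma(x)$, and fix all the others at zero. One of the two can always gain $2/N$.
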